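# Sharp model sizes for the cumulative Kolmogorov filter in model-free screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many variables the cumulative Kolmogorov filter of Kim and Shin (2017) has to keep. Suppose that all margins are continuous and every active variable has score at least $\Delta$, where $\Delta\to0$ and $\Delta\gg\{\log(pn)/n\}^{1/2}$. If the nonlinear correlations of the covariates have largest eigenvalue at most $\lambda$, the minimax model size is asymptotically $\lambda\log^2(1/\Delta)/(3\Delta^2)$, provided that $p$ is at least this large. The filter attains this size, and no method improves the constant, even with two active variables. For independent covariates and unrestricted sparsity, the corresponding size is $2\pi/(3\Delta^2)$. We also give an example in which slicing the covariates fails at a model size at which slicing the response succeeds, although both give the active variables the same scores.

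## 1 Introduction

The screening theory started by Fan and Lv (2008) makes two promises: the active variables are kept, and the selected model is small. Let $Y$ be a response and $\mathbf X=(X_1,\ldots,X_p)^T$ a vector of covariates, observed in $n$ independent copies. Throughout, $Y$ and each $X_j$ have continuous distribution functions. The active set $S^*$ is the smallest set $A$ such that the law of $Y$ given $\mathbf X$ depends only on $\mathbf X_A$. It is well defined when $\mathbf X$ has a positive density on a product of intervals.

For correlation screening, the second promise follows from Bessel's inequality. If the correlation matrix of $\mathbf X$ has largest eigenvalue $\lambda$, at most $\lambda/\Delta^2$ covariates have absolute correlation at least $\Delta$ with $Y$. Bounds of this type are known for generalized linear models (Fan and Song, 2010), additive models (Fan, Feng and Song, 2011) and rank correlation (Li et al., 2012).

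The Kolmogorov filter of Mai and Zou (2013) treats a binary response, and its fused version (Mai and Zou, 2015) treats a general response by slicing it. Kim and Shin (2017) slice the covariate instead, at every point. Their cumulative Kolmogorov filter (CKF) is based on the scores
$$
K_j=E\,k_j(X_j),\qquad k_j(x)=\sup_y|F(y\mid X_j>x)-F(y\mid X_j\le x)|.
$$
It keeps the set $\hat S(d_n)$ of the $d_n$ variables with the largest $\hat K_j=n^{-1}\sum_i\hat k_j(X_{ij})$, where $\hat k_j$ uses empirical distribution functions. They prove sure screening when some $S\supseteq S^*$ satisfies
$$
\Delta_S=\min_{j\in S}K_j-\max_{j\notin S}K_j\gg\{\log(pn)/n\}^{1/2}\quad\text{and}\quad d_n\ge|S|. \tag{1}
$$
Nothing in (1) bounds $|S|$. It is therefore left open whether the customary choice $d_n=n/\log n$, or even $d_n=n$, is enough.

Bessel's inequality does not apply directly, because the maximizing $y$ varies with $j$ and $x$. This is the difficulty met in the maximal inequality of Rademacher (1922) and Menchoff (1923) for orthogonal series. The closest earlier result we know is due to Narayanan (2022), who showed that a walk with $d$ pairwise independent signs can reach an expected distance of order $\sqrt d\log d$. For four-wise independent signs the order is $\sqrt d$ (Braverman et al., 2017). These results suggest the orders of magnitude below. They do not give the constants for CKF or a lower bound for general screening methods.

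In this paper we find the largest possible number of scores above a small level $\Delta$, with its exact constant, under an eigenvalue bound and under independence. Under the signal condition in the abstract, these numbers are also the minimax model sizes. In particular, (1) can hold with pairwise independent covariates and two active variables, while every method that keeps $n$ variables fails in the worst case.

## 2 The number of large scores

Let $U_j$ and $V$ be the probability integral transforms of $X_j$ and $Y$. Put
$$
D_j(u,v)=P(U_j\le u,V\le v)-uv,\qquad \omega(u)=\frac1{u(1-u)}.
$$
Then
$$
K_j=\int_0^1\sup_v|D_j(u,v)|\,\omega(u)\,du. \tag{2}
$$
As the scores ignore monotone transformations, we use a nonlinear form of the eigenvalue condition.

**Assumption 2.1.** For some $\lambda\ge1$ and all square integrable $f_j(X_j)$,
$$
\operatorname{Var}\sum_jf_j(X_j)\le\lambda\sum_j\operatorname{Var}f_j(X_j).
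$$

The assumption holds with $\lambda=1$ exactly when the covariates are pairwise independent. For a Gaussian copula with correlation matrix $\Sigma$, it holds with $\lambda=\lambda_{\max}(\Sigma)$; see Guo and Zhang (2022) or Appendix B.

Let $N_\lambda(\Delta)$ be the largest value of $|\{j:K_j\ge\Delta\}|$ over all $p$ and all laws of $(\mathbf X,Y)$ satisfying Assumption 2.1. Define
$$
d^*=\frac{\lambda\log^2(1/\Delta)}{3\Delta^2}.
$$

**Theorem 2.2.** *As $\Delta\to0$, we have $N_\lambda(\Delta)=\{1+o(1)\}d^*$, uniformly in $\lambda\ge1$.*

The logarithm disappears for Gaussian designs. Let $N^G_\lambda(\Delta)$ be the same maximum over laws in which $\mathbf X$ has a Gaussian copula, possibly singular, with $\lambda_{\max}(\Sigma)\le\lambda$. The dependence of $Y$ on $\mathbf X$ is arbitrary. The case $\lambda=1$ is that of independent covariates.

**Theorem 2.3.** *Fix $\lambda\ge1$ and consider these laws.*

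1. *We have $\sum_jK_j^2\le C\lambda$ for an absolute constant $C$.*
2. *As $\max_jK_j\to0$, we have $\sum_jK_j^2\le 2\pi\lambda/3+o(1)$.*
3. *As $\Delta\to0$, we have $\limsup\Delta^2N^G_\lambda(\Delta)\le2\pi\lambda/3$. If $\lambda$ is an integer, the limit exists and equals $2\pi\lambda/3$.*

The constant $2\pi/3$ is the product of the logistic variance $\pi^2/3$ and the squared expected maximum $2/\pi$ of Brownian motion on $[0,1]$. It is approached when the response records the time at which a random walk built from the covariates is highest.

The logarithm also disappears if the response is sliced. Exchanging the roles of $X_j$ and $Y$ in (2) gives
$$
K_j^Y=\int_0^1\sup_u|D_j(u,v)|\,\omega(v)\,dv,
$$
with estimator $\hat K_j^Y$ and selected set $\hat S^Y(d_n)$.

**Lemma 2.4.** *Under Assumption 2.1, $\sum_j(K_j^Y)^2\le\pi^2\lambda/4$.*

## 3 The Sure Screening Property

We let $n\to\infty$ under the following condition, which involves no gap between the scores.
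$$
\Delta\to0,\qquad\Delta\gg\{\log(pn)/n\}^{1/2}. \tag{3}
$$
For $s\ge2$, let $\mathcal P$ be the class of laws such that Assumption 2.1 holds, $\mathbf X$ has a positive density on a product of intervals, $|S^*|\le s$, and $K_j\ge\Delta$ for all $j\in S^*$.

**Theorem 3.1.** *Assume (3), $p\ge d^*$ and $d_n/d^*\to c\in[0,\infty)$. The value of $\lambda$ may depend on $n$.*

1. *If $c>1$, then $\inf_{\mathcal P}P\{S^*\subset\hat S(d_n)\}\to1$, whatever $s$ is.*
2. *If $c\le1$ and $s$ is fixed, then*
$$
\sup_{\hat S}\inf_{\mathcal P}P(S^*\subset\hat S)\to c^s,
$$
*where the supremum is over all methods, possibly randomized, that keep at most $d_n$ variables. If $c<1$ and $s\to\infty$, the limit is $0$.*
3. *Part 2 remains true if $\mathcal P$ is restricted to laws with $\Delta_S\ge\Delta$ for some $S\supseteq S^*$.*

Thus the requirement $d_n\ge|S|$ in (1) cannot be improved by a constant factor in the worst case. This is so even for methods that use all covariates jointly.

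**Corollary 3.2.** *Assume (3), and fix $\lambda\ge1$ and $\epsilon\in(0,1)$. If $\mathbf X$ has a Gaussian copula with $\lambda_{\max}(\Sigma)\le\lambda$ and $d_n\ge(1+\epsilon)2\pi\lambda/(3\Delta^2)$, then $\hat S(d_n)$ contains every $j$ with $K_j\ge\Delta$, with probability tending to one uniformly over such laws.*

*Conversely, if $p\ge3\Delta^{-2}$ and $n$ is large, there is a law with independent covariates such that $\min_{j\in S^*}K_j\ge\Delta$ and $|S^*|>(1-\epsilon)2\pi/(3\Delta^2)$.*

## 4 Two examples

### 4.1 A toy example

Take $\lambda=1$, $p=n^2$ and $\Delta=(\log n)^{3/4}n^{-1/2}$. Then (3) holds and
$$
d^*\sim n(\log n)^{1/2}/12\gg n.
$$
By Theorem 3.1, every method that keeps $n$ variables has worst-case success probability tending to zero. This happens with $|S^*|=2$ and with the gap required in (1). After a monotone transformation, every pair of covariates in these laws is exactly standard bivariate normal.

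If the covariates are instead jointly standard normal, Corollary 3.2 shows that CKF succeeds with $d_n=\lceil n/\log n\rceil$. The two situations cannot be told apart from the pairwise laws of the covariates.

### 4.2 Comparison to slicing the response

Kim and Shin (2017) regard the choice of the sliced variable as not crucial. Theorem 2.2 and Lemma 2.4 show a difference between the two choices, but they measure the signal by different scores. The next result compares the choices on a single law.

**Theorem 4.1.** *Assume (3), $\lambda=1$ and $p\ge d^*$, and fix $\epsilon\in(0,1)$. For large $n$ there are laws with pairwise independent covariates, $S^*=\{1,2\}$ and*
$$
K_1=K_2=K_1^Y=K_2^Y=\Delta,
$$
*under which the following both hold with probability tending to one.*

1. *$\hat S(d_n)$ contains neither active variable, for every $d_n\le(1-\epsilon)d^*$.*
2. *$\hat S^Y(\lceil3\Delta^{-2}\rceil)$ contains both active variables.*

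The second conclusion holds for every pairwise independent law with $\min_{j\in S^*}K_j^Y\ge\Delta$, so there is no such example with the two filters exchanged. In the setting of Section 4.1, slicing the covariates fails with $d_n=n$, while slicing the response succeeds with $d_n=\lceil n/\log n\rceil$.

## 5 Discussions

We have obtained the worst-case model size of CKF and shown that it is minimax when the signal is measured by $K_j$. The results are asymptotic, and we make no claim about typical designs at moderate sample sizes. The lower bound for all methods uses rapidly oscillating regression functions, which a model-free class permits. Under smoothness assumptions, a joint method may need fewer variables.

Two questions remain. We do not know whether $\sum_jK_j^2\le2\pi/3$ holds for independent covariates without any passage to a limit. We also do not know the best constant in Theorem 2.3 when $\lambda$ is not an integer.

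## A Proof of Theorem 2.2

We first fix notation used in all the proofs. Write $|\cdot|$ for the Euclidean norm of a vector and $\sigma^2=\pi^2/3$. For a bounded measurable $g$ on $(0,1)$, put
$$
L_g(x)=\int_0^1g(u)(\mathbb 1_{\{x\le u\}}-u)\,\omega(u)\,du.
$$
Taking $g=1$ gives the logistic score $\ell(x)=\log\{(1-x)/x\}$.

For a uniform $U$, the variable $L_g(U)$ is centered, with variance
$$
\iint g(u)g(u')\Gamma(u,u')\,du\,du',\qquad\Gamma(u,u')=(u\wedge u'-uu')\,\omega(u)\omega(u')\ge0.
$$
Let $\mu$ be the measure with density $\int\Gamma(u,u')\,du'$. Its total mass is $\operatorname{Var}\ell(U)=\sigma^2$. Since $2g(u)g(u')\le g(u)^2+g(u')^2$, Assumption 2.1 gives
$$
\operatorname{Var}\sum_jL_{g_j}(U_j)\le\lambda\sum_j\int g_j^2\,d\mu. \tag{4}
$$

**Upper bound.** Suppose that $K_j\ge\Delta$ for $j\le d$. Let $v_j(u)$ be the smallest maximizer in (2), and choose $e_j(u)\in\{-1,1\}$ with $e_j(u)D_j(u,v_j(u))\ge0$. Both are measurable because $D_j$ is continuous.

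The function $D_j(u,\cdot)$ is the integral of $E(\mathbb 1_{\{U_j\le u\}}-u\mid V=\cdot)$, which has mean zero and is bounded by one. Expanding the latter in cosines gives
$$
D_j(u,v)=\sum_{k\ge1}c_{jk}(u)\frac{\sqrt2\sin(\pi kv)}{\pi k},\qquad c_{jk}(u)=E\{(\mathbb 1_{\{U_j\le u\}}-u)\sqrt2\cos(\pi kV)\}.
$$

We bound the remainder after $M\ge2$ terms in two ways. The odd periodic extension of $D_j(u,\cdot)$ is $1$-Lipschitz. By Jackson's theorem and the logarithmic bound on Lebesgue constants (Zygmund, 2002, Chapters II–III), the remainder is at most $C\log M/M$. It is also at most $\{u(1-u)\}^{1/2}$, by the Cauchy–Schwarz inequality and $\sum_kc_{jk}(u)^2\le u(1-u)$. Use the first bound for $M^{-2}\le u\le1-M^{-2}$ and the second elsewhere. The remainder then contributes at most $C\log^2M/M$ to $K_j$.

Set $g_{jk}(u)=e_j(u)\sqrt2\sin\{\pi kv_j(u)\}$ and $H_M=\sum_{k\le M}1/k$. By Fubini's theorem, (4) and two uses of the Cauchy–Schwarz inequality,
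$$
\begin{aligned}
d\Big(\Delta-\frac{C\log^2M}{M}\Big)&\le\sum_{k\le M}\frac1{\pi k}E\Big\{\sqrt2\cos(\pi kV)\sum_{j\le d}L_{g_{jk}}(U_j)\Big\}\\
&\le\sum_{k\le M}\frac1{\pi k}\Big(\lambda\sum_{j\le d}\int g_{jk}^2\,d\mu\Big)^{1/2}\\
&\le\frac{(\lambda H_M)^{1/2}}{\pi}\Big(\sum_{j\le d}\int\sum_{k\le M}\frac{1-\cos\{2\pi kv_j(u)\}}{k}\,\mu(du)\Big)^{1/2}.
\end{aligned}
$$
Young (1913) proved that $\sum_{k\le M}\cos(k\theta)/k\ge-1$ for all $M$ and $\theta$. The inner sum is therefore at most $H_M+1$, and
$$
\Delta-\frac{C\log^2M}{M}\le\Big(\frac{\lambda}{3d}\Big)^{1/2}(\log M+2).
$$
Taking $M=\lceil\Delta^{-1}\log^3(1/\Delta)\rceil$ yields $d\le\{1+o(1)\}d^*$, uniformly in $\lambda$.

**Lower bound.** By a *label model* we mean a law with $Y$ uniform on $(0,1)$ and
$$
X_j=(W_j-1+R_j)/m.
$$
Here each label $W_j$ is uniform on $\{1,\ldots,m\}$, and the $R_j$ are independent uniform variables on $(0,1)$, independent of $(\mathbf W,Y)$. We call the model *positive* if, given $Y$, all values of $\mathbf W$ have probability at least some positive constant. Conditioning on $\mathbf W$ shows that Assumption 2.1 holds for $\mathbf X$ if it holds for $\mathbf W$. The following lemma completes the proof.

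**Lemma A.1.** *Let $\epsilon\in(0,1/4)$ and let $m$ be large enough. There is $\Delta_0>0$ such that, for all $\lambda\ge1$ and $\Delta<\Delta_0$, some positive label model satisfies Assumption 2.1 and has at least $(1-\epsilon)d^*$ covariates, all with $K_j\ge\Delta$.*

*Proof of Lemma A.1.* The use of blocks with harmonic biases, corrected by sampling without replacement, follows Narayanan (2022). To lose nothing in the constant, we make the biases exactly orthogonal and align them with $\ell$.

For $m$ large, $\ell$ is well approximated in $L^2$ by a centered step function with $m$ equal steps and rational values. Hence there is an integer vector $z_1\in\mathbb R^m$ with sum zero such that
$$
\varphi(x)=\sqrt m\,z_{1,\lceil mx\rceil}/|z_1|\quad\text{satisfies}\quad\int_0^1\varphi\ell\ge(1-\epsilon)\sigma.
$$
Extend $z_1$ to an orthogonal basis $z_1,\ldots,z_{m-1}$ of the vectors with sum zero. By Gram–Schmidt orthogonalization over the rationals, the basis can be taken to have integer entries.

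Let $B$ be large, put $t_b=b/(B+1)$, and define
$$
h_b(v)=\frac2{\sqrt{B+1}}\sum_{k=1}^B\sin(\pi kt_b)\cos(\pi kv),\qquad b=1,\ldots,B.
$$
The discrete sine transform is orthogonal, so the $h_b$ are orthonormal on $(0,1)$. They are centered and bounded by $2\sqrt B$. Partial sums of $\cos(2\pi kt)$ are bounded by $1/\sin(\pi t)$, so summation by parts gives
$$
\int_0^{t_b}h_b=\frac1{\pi\sqrt{B+1}}\sum_{k=1}^B\frac{1-\cos(2\pi kt_b)}{k}\ge\frac{\log B-1/\sin(\pi t_b)}{\pi\sqrt{B+1}}. \tag{5}
$$

We construct $B$ blocks of $r=16m^3\lceil\lambda\rceil B$ labels each. Put $\lambda_1=\lambda$ and $\lambda_i=1$ for $2\le i<m$, and let
$$
\kappa_i=\{\lambda_ir/(m|z_i|^2)-1\}^{1/2}.
$$
Set $\eta_{b1}=h_b(Y)$. For $i\ge2$, let the $\eta_{bi}$ be independent fair signs, independent of $Y$.

Given these variables, draw independent integers $T_{bi}$ with mean $\kappa_i\eta_{bi}$ and variance one, each within distance two of its mean. This is done by rounding the mean at random and adding an independent symmetric variable on $\{-1,0,1\}$. Unconditionally, the $T_{bi}$ are centered and uncorrelated, with
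$$
ET_{bi}^2=\lambda_ir/(m|z_i|^2).
$$

Define the integer vector
$$
\nu_b=(r/m)\mathbf 1+\sum_iT_{bi}z_i.
$$
Its entries sum to $r$. They are nonnegative for large $B$, because
$$
\sum_i|T_{bi}||z_i|\le2(\lambda rBm)^{1/2}+2\sum_i|z_i|\le\frac r{2m}+2\sum_i|z_i|.
$$
Fill block $b$ with $\nu_{b,x}$ copies of each label $x$ in uniformly random order, using independent orders for different blocks. Each label is marginally uniform.

To check Assumption 2.1, let $f,g\in\mathbb R^m$ have sum zero. For labels $W,W'$ in different blocks $b,b'$,
$$
Ef(W)g(W')=r^{-2}E(f^T\nu_b)(g^T\nu_{b'})=0.
$$
For two distinct positions in block $b$,
$$
Ef(W)g(W')=\frac{E(f^T\nu_b)(g^T\nu_b)-(r/m)f^Tg}{r(r-1)}=\frac{\lambda-1}{r-1}\,\chi(f)\chi(g),
$$
where $\chi(f)=f^Tz_1/(\sqrt m|z_1|)$. We have $\chi(f)^2\le\operatorname{Var}f(W)$. Also, $\sum_{i\ne j}\chi_i\chi_j\le(r-1)\sum_i\chi_i^2$ for any $r$ numbers $\chi_i$. Assumption 2.1 follows.

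Given $Y=v$, a covariate in block $b$ has density $1+\beta h_b(v)\varphi(x)$, where
$$
\beta=(\lambda r-m|z_1|^2)^{1/2}/r\sim(\lambda/r)^{1/2}.
$$
Taking $v=t_b$ in (2) gives
$$
K_j\ge\beta\Big(\int_0^1\varphi\ell\Big)\int_0^{t_b}h_b. \tag{6}
$$

Keep only the blocks with $\epsilon\le t_b\le1-\epsilon$. Finally, with probability $\epsilon$, replace all labels by independent uniform labels. This makes the model positive. It multiplies every $D_j$ and every cross-covariance by $1-\epsilon$, so Assumption 2.1 is preserved. By (5) and (6), for large $B$ all remaining covariates satisfy
$$
K_j\ge(1-\epsilon)^3\delta_B,\qquad\delta_B=\Big(\frac{\lambda}{3rB}\Big)^{1/2}\log B=\Big(\frac{\lambda}{48m^3\lceil\lambda\rceil}\Big)^{1/2}\frac{\log B}{B}.
$$

Choose the largest $B$ with $(1-\epsilon)^3\delta_B\ge\Delta$. Then $(1-\epsilon)^3\delta_B\sim\Delta$ and $\log B\sim\log(1/\Delta)$, uniformly in $\lambda$. The number of covariates is
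$$
\{1-2\epsilon+o(1)\}rB=\{1-2\epsilon+o(1)\}\frac{\lambda\log^2B}{3\delta_B^2}=\{(1-2\epsilon)(1-\epsilon)^6+o(1)\}d^*.
$$
Running the construction with $\epsilon/9$ in place of $\epsilon$ proves the lemma. ∎

## B Proof of Theorem 2.3

Write $U_j=\Phi(G_j)$ with $\mathbf G\sim N(0,\Sigma)$. The covariance matrix of the normalized Hermite polynomials of degree $q$ in the $G_j$ is the entrywise power $\Sigma^{\circ q}$, and different degrees are uncorrelated. By Schur's product theorem,
$$
\lambda I-\Sigma^{\circ q}=(\lambda I-\Sigma)\circ\Sigma^{\circ(q-1)}
$$
is positive semidefinite. Thus Assumption 2.1 holds.

**Reduction to a finite grid.** Theorem 1 of Chen, Dafnis and Paouris (2015) states that, when $\lambda_{\max}(\Sigma)\le\lambda$ and $f_j\ge0$,
$$
E\prod_jf_j(G_j)\le\prod_j\{Ef_j(G_j)^\lambda\}^{1/\lambda}.
$$
For a unit vector $a$, put $T=\sum_ja_j(\mathbb 1_{\{U_j\le u\}}-u)$. This inequality and Hoeffding's lemma give $Ee^{tT}\le e^{\lambda t^2/8}$, and hence $ET^4\le\lambda^2$. Since $ET^2\le\lambda u(1-u)$,
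$$
(E|T|^3)^{1/3}\le(ET^2\,ET^4)^{1/6}\le\sqrt\lambda\{u(1-u)\}^{1/6}.
$$

Let $D_j(u,I)$ be the increment of $D_j(u,\cdot)$ over a dyadic interval $I$ of length $2^{-i}$. We have $\sum_ja_jD_j(u,I)=ET\mathbb 1_{\{V\in I\}}$. Hölder's inequality, followed by maximization over $a$, gives
$$
\sum_jD_j(u,I)^2\le\lambda\{u(1-u)\}^{1/3}2^{-4i/3}.
$$
Summing over the $2^i$ intervals of this length,
$$
\Big\{\sum_j\max_ID_j(u,I)^2\Big\}^{1/2}\le\sqrt\lambda\{u(1-u)\}^{1/6}2^{-i/6}.
$$

Let $K_j^{(k)}$ be (2) with $v$ restricted to multiples of $2^{-k}$. The binary expansion of $v$ shows that $K_j-K_j^{(k)}$ is at most the sum over $i>k$ of $\int\max_I|D_j(u,I)|\,\omega(u)\,du$. As $\{u(1-u)\}^{-5/6}$ is integrable, Minkowski's inequality yields
$$
\Big\{\sum_j(K_j-K_j^{(k)})^2\Big\}^{1/2}\le C\sqrt\lambda\,2^{-k/6}. \tag{7}
$$
Since $K_j^{(0)}=0$, part 1 follows.

**The upper constant.** Consider any sequence of laws and of nonnegative unit vectors $a$ with $\max_ja_j\to0$. We claim that
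$$
\limsup\sum_ja_jK_j\le(2\pi\lambda/3)^{1/2}. \tag{8}
$$
Taking $a_j$ proportional to $K_j$, when $\sum_jK_j^2\ge1$, gives part 2. Taking $a_j$ proportional to $\mathbb 1_{\{K_j\ge\Delta\}}$, when the number of such $j$ diverges, gives the upper bound in part 3. In the remaining cases there is nothing to prove.

By (7), it is enough to prove (8) for $K_j^{(k)}$ with $k$ fixed. Put $M=2^k$, and let $v_j(u)$ and $e_j(u)$ be maximizers and signs on this grid. Define
$$
g_{ji}=e_j\mathbb 1_{\{v_j\ge i/M\}},\qquad Z_i=\sum_ja_jL_{g_{ji}}(U_j),\qquad\tau_i=\sum_ja_j^2\,\mu\{v_j\ge i/M\}
$$
for $i=1,\ldots,M$. Fubini's theorem gives
$$
\sum_ja_jK_j^{(k)}=EZ_{\lceil MV\rceil}\le E\max_iZ_i.
$$
The $\tau_i$ lie in $[0,\sigma^2]$, and (4) gives
$$
EZ_i^2\le\lambda\sigma^2,\qquad E(Z_i-Z_{i'})^2\le\lambda|\tau_i-\tau_{i'}|. \tag{9}
$$
Pass to a subsequence along which the $\tau_i$ and the covariance matrix of $(Z_i)$ converge. We show next that $(Z_i)$ is asymptotically normal.

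A fixed linear combination of the $Z_i$ has the form $\sum_ja_jf_j(G_j)$, where the $f_j$ are centered. Since $L_g'=-g\omega$, Mills' ratio gives $|f_j'(z)|\le C(1+|z|)$, where $C$ now depends on the combination. The normalized Hermite coefficients therefore satisfy
$$
\sum_qq\hat f_j(q)^2=Ef_j'(G_j)^2\le C.
$$
By Assumption 2.1, truncating all $f_j$ at degree $Q$ changes the sum by a centered variable with variance at most $C\lambda/Q$. It thus suffices to treat polynomials $f_j$ of bounded degree with bounded coefficients.

For a twice continuously differentiable $F$ with $EF(\mathbf G)^4<\infty$, Theorem 2.2 of Chatterjee (2009) bounds the total variation distance between $F(\mathbf G)$ and the normal law with the same mean and variance by
$$
\frac{2\sqrt5\,\|\Sigma\|^{3/2}(E|\nabla F|^4)^{1/4}(E\|\nabla^2F\|^4)^{1/4}}{\operatorname{Var}F(\mathbf G)}.
$$
For $F=\sum_ja_jf_j$, the gradient term is bounded. The Hessian is diagonal, so $E\|\nabla^2F\|^4\le C\sum_ja_j^4\to0$. This proves asymptotic normality when the variance stays away from zero, and a vanishing variance gives a degenerate normal limit.

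By the Cramér–Wold device, $(Z_i)$ converges in law to a centered Gaussian vector $(\zeta_i)$ satisfying (9) with the limiting $\tau_i$. The second moments are bounded, so $E\max_iZ_i\to E\max_i\zeta_i$.

The Sudakov–Fernique inequality states that, for centered Gaussian vectors, larger increment variances give a larger expected maximum (Adler and Taylor, 2007, Theorem 2.2.3). Comparing with a standard Brownian motion $\mathbb B$ at the times $\tau_i$,
$$
E\max_i\zeta_i\le\sqrt\lambda\,E\sup_{t\le\sigma^2}\mathbb B(t)=\sigma(2\lambda/\pi)^{1/2}=(2\pi\lambda/3)^{1/2}.
$$
This proves (8).

**Attainment.** Let $\lambda=1$, and fix $B$ and $\epsilon$. For independent standard normal $\xi_1,\ldots,\xi_B$, let $\tau\in\{0,\ldots,B\}$ be the index $k$ maximizing $\sum_{b\le k}\xi_b$. Put $c_b=E\xi_b\mathbb 1_{\{\tau\ge b\}}$. The indicator is nondecreasing and nonconstant in $\xi_b$, so $c_b>0$. Moreover,
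$$
\sum_bc_b=E\max_{0\le k\le B}\sum_{b\le k}\xi_b\sim(2B/\pi)^{1/2}\qquad(B\to\infty).
$$

Take independent uniform covariates in $B$ blocks, where block $b$ has size $r_b=\lfloor(1-\epsilon)\sigma^2c_b^2/\Delta^2\rfloor$. Let $\tilde\xi_b$ be the sum of the $\ell(U_j)$ in block $b$, divided by $\sigma\sqrt{r_b}$. Define $\tilde\tau$ from the $\tilde\xi_b$ as above, and set $Y=R-\tilde\tau$ with an independent uniform $R$ on $(0,1)$.

Almost surely, $\{\tilde\tau\ge b\}=\{Y\le1-b\}$. For $j$ in block $b$, (2) and symmetry within the block give
$$
K_j\ge E\ell(U_j)\mathbb 1_{\{\tilde\tau\ge b\}}=\sigma r_b^{-1/2}E\tilde\xi_b\mathbb 1_{\{\tilde\tau\ge b\}}=\sigma r_b^{-1/2}\{c_b+o(1)\}
$$
as $\Delta\to0$. The last step uses the central limit theorem and uniform integrability. Hence all scores are at least $\Delta$ for small $\Delta$, and
$$
\Delta^2\sum_br_b\to(1-\epsilon)\sigma^2\sum_bc_b^2\ge(1-\epsilon)\frac{\sigma^2}{B}\Big(\sum_bc_b\Big)^2.
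$$
The right side tends to $2\pi/3$ as $B\to\infty$ and $\epsilon\to0$. For an integer $\lambda$, repeat each covariate $\lambda$ times. ∎

## C Proof of Lemma 2.4

Fix $v$, points $u_j$ and a unit vector $a$. By Assumption 2.1,
$$
\sum_ja_jD_j(u_j,v)=\operatorname{Cov}\Big(\sum_ja_j\mathbb 1_{\{U_j\le u_j\}},\mathbb 1_{\{V\le v\}}\Big)\le\frac{\{\lambda v(1-v)\}^{1/2}}2.
$$
The right side therefore bounds the Euclidean norm of the vector with entries $\sup_u|D_j(u,v)|$. Now apply Minkowski's inequality and $\int_0^1\{v(1-v)\}^{-1/2}dv=\pi$. ∎

## D Proof of Theorem 3.1 and Corollary 3.2

We use two lemmas, proved at the end of this appendix. By Lemma D.1 with $t=\{\log(pn)\}^{1/2}$ and by (3), there is a deterministic sequence $\epsilon_n\to0$ such that
$$
\max_j|\hat K_j-K_j|\le\epsilon_n\Delta \tag{10}
$$
with probability at least $1-4/(pn)$. The same holds for $\hat K_j^Y$.

On the event (10), any variable ranked at least as high as one with $K_j\ge\Delta$ has score at least $(1-2\epsilon_n)\Delta$. By Theorem 2.2, there are at most $\{1+o(1)\}d^*$ such variables. This proves part 1. Using Theorem 2.3 instead proves the first statement of Corollary 3.2.

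The second statement of the corollary follows from the last construction in Appendix B, completed with independent noise variables. For independent covariates, every variable with $K_j>0$ is active.

For part 2, fix $s$. Choose $d_n$ variables uniformly at random from $\hat S(\lceil(1+\epsilon)d^*\rceil)$, or keep that whole set if it is smaller. By part 1, this succeeds with probability at least $\{c/(1+\epsilon)\}^s-o(1)$, for every $\epsilon>0$.

For the converse, take the model $P_0$ of Lemma A.1 with exactly $d=\lceil(1-\epsilon)d^*\rceil$ covariates. Apply Lemma D.2 with $M=n^3$ to each $A\subset\{1,\ldots,d\}$ of size $s$. Add $p-d$ independent uniform covariates to all these laws.

Assumption 2.1 and the scores depend only on bivariate laws. Hence every $P_{A,\theta}$ belongs to $\mathcal P$, and it has $\Delta_S\ge\Delta$ for $S=\{1,\ldots,d\}$. Averaging over $A$ and $\theta$ shows that every method satisfies
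$$
\inf_{A,\theta}P^n_{A,\theta}(A\subset\hat S)\le\binom ds^{-1}\sum_AP_0^n(A\subset\hat S)+\frac1n\le\Big(\frac{d_n}d\Big)^s+\frac1n.
$$
Letting $n\to\infty$ and then $\epsilon\to0$ gives the limit $c^s$. Since $\mathcal P$ grows with $s$, the case $s\to\infty$ follows. All the laws used satisfy the gap condition, which proves part 3. ∎

The first lemma is Lemma B.1 of Kim and Shin (2017) up to constants. We include a short proof.

**Lemma D.1.** *For $t>0$, we have $P\{|\hat K_j-K_j|>(5t+3)/\sqrt n\}\le4ne^{-2t^2}$.*

*Proof of Lemma D.1.* Condition on the value $x$ of the $i$th smallest observation of $X_j$, where $i<n$. The responses attached to the $i-1$ smaller observations form a sample from $F(\cdot\mid X_j\le x)$. Those attached to the $n-i$ larger observations form a sample from $F(\cdot\mid X_j>x)$.

For a sample of size $k$, the Kolmogorov error exceeds $t/\sqrt k$ with probability at most $2e^{-2t^2}$ (Massart, 1990). The $i$th observation itself contributes at most $1/i$. Thus, except with probability $4e^{-2t^2}$,
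$$
|\hat k_j(x)-k_j(x)|\le\frac{t+1}{\sqrt i}+\frac t{\sqrt{n-i}}.
$$
For $i=n$ the difference is at most one. The average of these bounds is at most $(4t+3)/\sqrt n$.

Finally, by Hoeffding's inequality, $n^{-1}\sum_ik_j(X_{ij})$ is within $t/\sqrt n$ of $K_j$ except with probability $2e^{-2t^2}$. A union bound completes the proof. ∎

The second lemma hides the response in the fine digits of a few covariates. The idea is related to the hardness argument of Shah and Peters (2020). Here we must also preserve every bivariate law.

**Lemma D.2.** *Let $P_0$ be a positive label model with $d$ covariates, let $A\subset\{1,\ldots,d\}$ have at least two elements, and let $M$ be a positive integer. There are laws $P_{A,\theta}$, $\theta\in[0,1)^M$, with the following properties.*

1. *Every pair $(X_i,X_j)$ and $(X_j,Y)$ has the same law as under $P_0$.*
2. *$\mathbf X$ has a positive density on $(0,1)^d$, and $S^*=A$.*
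3. *For uniform $\theta$, the mixture of the $P_{A,\theta}^n$ is within $n^2/M$ of $P_0^n$ in total variation.*

*Proof of Lemma D.2.* Fix $a\in A$. Draw $\mathbf W_A$ and all the $R_j$ as under $P_0$, and put
$$
\Theta=MR_a+\theta_{\lceil MR_a\rceil}+\sum_{j\in A\setminus\{a\}}R_j\pmod 1.
$$
Let $Y$ be the $\Theta$-quantile of the $P_0$-law of $Y$ given $\mathbf W_A$. Draw the other labels from their $P_0$-law given $(\mathbf W_A,Y)$. Replacing $\Theta$ by an independent uniform variable would produce exactly $P_0$.

For each $b\in A$, the variable $\Theta$ is uniform given $\mathbf W_A$ and $(R_j)_{j\ne b}$. For $b=a$, this holds because the fractional part of $MR_a$ is uniform and independent of $\lceil MR_a\rceil$. Hence $(\mathbf X_{-b},Y)$ has its $P_0$-law. So does $\mathbf X_A$, by construction. These facts cover all the pairs in part 1.

Positivity of $P_0$ gives a positive density for $\mathbf X$. The response is a function of $\mathbf X_A$. For $b\in A$, it has a continuous conditional law given $\mathbf X_{-b}$, as it does under $P_0$. Thus $S^*=A$.

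For part 3, condition on $\mathbf W_A$ and all the $R_j$ in the $n$ observations. These have the same law under the mixture and under $P_0^n$. The $n$ indices $\lceil MR_a\rceil$ are distinct with probability at least $1-n^2/M$. On that event, a uniform $\theta$ makes the $n$ values of $\Theta$ independent and uniform, so the two conditional laws of the sample agree. ∎

## E Proof of Theorem 4.1

Fix a small $\delta>0$ and a large $m\ge4/\delta$. Apply Lemma A.1 with $\lambda=1$ and accuracy $\delta$, at the level $(1+\delta)\Delta/(1-4/m)$. If $\delta$ is small enough, this supplies $\lceil(1-\epsilon)d^*\rceil$ pairwise independent covariates, which we call decoys.

Let $Y$ be uniform. If $2/m\le Y\le1-2/m$, draw the decoys from their conditional law at the response value $(Y-2/m)/(1-4/m)$. Otherwise, draw them independently and uniformly. They remain pairwise independent. Their scores are multiplied by $1-4/m$, and so are at least $(1+\delta)\Delta$.

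Define the tents
$$
\alpha_1(t)=(1/m-|t-1/m|)_+,\qquad\alpha_2(t)=\alpha_1(1-t).
$$
Given $Y$, draw $X_1$ and $X_2$ independently of each other and of the decoys, with densities $1+\gamma\alpha_j'(x)\alpha_j'(Y)$. Then $D_j(u,v)=\gamma\alpha_j(u)\alpha_j(v)$ is symmetric, and
$$
K_j=K_j^Y=\frac\gamma m\int_0^1\alpha_1(u)\omega(u)\,du,\qquad j=1,2.
$$
Choose $\gamma$ to make this equal to $\Delta$. For large $n$ we have $\gamma<1$, so the result is a positive label model.

The conditional laws of $X_1$, $X_2$ and the decoys depart from uniformity on three essentially disjoint intervals of $Y$, and each $\alpha_j'$ integrates to zero. Hence all covariates are pairwise independent.

Apply Lemma D.2 with $A=\{1,2\}$, $M=1$ and $\theta=0$, and add independent noise variables to reach dimension $p$. This makes $S^*=\{1,2\}$ and changes no score.

On the event (10), all decoys rank above both active variables once $2\epsilon_n<\delta$. This proves part 1. On the corresponding event for $\hat K_j^Y$, Lemma 2.4 shows that at most
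$$
\frac{\pi^2}{4(1-2\epsilon_n)^2\Delta^2}<\frac3{\Delta^2}
$$
variables rank at least as high as an active one, for large $n$. This proves part 2. The last step uses only pairwise independence and $\min_{j\in S^*}K_j^Y\ge\Delta$, which also justifies the remark following the theorem. ∎
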